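# When Robustness Must Increase Test Cross-Entropy and How Far Ensembles Can Fix It

Claude

*Autonomous unpublished manuscript*

## Abstract

In noiseless linear regression, X-regularization uses unlabeled data to fit label-preserving augmentations at no cost in test error. We show that this guarantee cannot be extended to the cross-entropy loss. We construct well-specified binary logistic problems, with known input distribution, on which the standard estimator has excess loss $\varepsilon$. For any estimator that averages $k$ linear logistic models, robust excess loss $\eta\ge\varepsilon$ then forces standard excess loss of roughly $\varepsilon\log(1/\eta)/\log k$ in the worst case. A self-training estimator matches this tradeoff for $\eta$ between about $\varepsilon\log(1/\varepsilon)/\log k$ and $1/k$. The leading constants agree when $\log(1/\eta)\gg\log k\gg1$. If the true logits are bounded by $B$, the optimal ratio of robust loss to the standard estimator's loss is $\Theta(1+B/\log(k+1))$, and is asymptotic to $\max\{1,B/\log k\}$ as $k\to\infty$. A constant ratio therefore requires exponentially many models. Our upper bounds hold for any class of invariant models containing the truth, given the input distribution and exact minimization.

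## 1 Introduction

Training on label-preserving perturbations makes models more robust, but can raise their error on clean inputs. Anonymous (Theorem 3) showed that this cost is avoidable in noiseless linear regression. Their X-regularization fits the augmented data while imitating the standard estimator on unlabeled inputs, and it never does worse than that estimator. Raghunathan et al. (2020) add that the robust error can be made equally small. Both papers then apply the method to classifiers trained with cross-entropy, where it is known as robust self-training. Can the guarantee be carried over to this loss, perhaps by a better algorithm?

We first show that the direct extension fails. With logits bounded by $B$, it can multiply the excess loss by $Be^B/20$ in three dimensions (Section 4.1).

Our main result is that changing the algorithm cannot remove the cost. We allow the estimator to know the input distribution, to randomize, and to average the predicted probabilities of any $k$ linear logistic models. The true model is linear and perfectly robust, and each input has just one perturbation. Even so, in the worst case,

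$$
\frac{\text{standard excess loss of the ensemble}}{\text{standard excess loss of the standard estimator}}\ \gtrsim\ \frac{\log(1/\eta)}{\log (k+1)},
$$

where $\eta$ is the ensemble's robust excess loss, taken to be small but at least the standard estimator's loss (Section 4.2). To keep its standard loss within a constant factor, an ensemble of fixed size must accept a constant robust loss, however accurate the standard estimator is.

We then show that this is the right tradeoff (Section 6). Our estimator selects invariant models that are close to the standard estimator in reverse KL divergence, both individually and on average. For logits bounded by $B$, it follows that a guarantee with a fixed factor $C>1$ requires, and is achieved by, $e^{(1+o(1))B/C}$ models as $B\to\infty$. For the squared loss, one model achieves the factor 1.

## 2 Related Work

**Sources of the tradeoff.** In the constructions of Tsipras et al. (2019), no predictor is both accurate and robust. The sample complexity gap of Schmidt et al. (2018) is closed by unlabeled data (Carmon et al., 2019). Our problems contain a perfect robust predictor, and unlimited unlabeled data does not help. Restricting the form of the output is known to be costly in robust PAC learning (Montasser et al., 2019) and in misspecified logistic regression (Hazan et al., 2014; Foster et al., 2018). Our lower bound is well specified and quantifies the cost for every ensemble size.

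**Guarantees from projection.** The guarantee for X-regularization is a Pythagorean inequality, which also underlies the analysis of weak-to-strong generalization by Charikar et al. (2024). Its KL version (Csiszár, 1975) needs a class that is convex in the predicted probabilities. Mohri et al. (2025) use it to enforce invariances in such classes. Logistic models are not convex in this sense. Xu et al. (2026) drop convexity at the price of a residual term.

The closest work is by Mulgund & Pabbaraju (2025). They project a teacher onto mixtures of $k$ models and obtain an additive error $O(1/\sqrt k)$ under a regularity condition on small probabilities. An additive error is uninformative once the teacher is more accurate than that error, so we study multiplicative guarantees. On general classes, their estimator can lose a factor $\Omega(B)$ for every $k$ (Appendix C.4). Ours loses $O(1+B/\log k)$, and we prove a matching lower bound for all estimators.

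**Techniques.** Our objective has the form of Q-aggregation (Dai et al., 2012), with reverse KL in place of the squared loss. Sparse approximation of mixtures in KL was studied by Li & Barron (1999), and exchange arguments appear in the core-sets of Bădoiu & Clarkson (2008). Comparing $f$-divergences under a likelihood ratio bound is a classical method (see Sason & Verdú, 2016).

## 3 Setup

### 3.1 Standard and robust error

A model $p$ maps each input $x$ to a distribution $p(x)$ on $c$ labels. Inputs follow $P_{\mathsf x}$ and labels follow the true model $p^\star$. Each input has a set of perturbations $T(x)\ni x$. A model is *invariant* if it is constant on $T(x)$ for almost every $x$, and we assume that $p^\star$ is invariant.

Write $D(p\|q)=\mathbb E_x\,\mathrm{KL}(p(x)\|q(x))$. The standard and robust errors are the excess cross-entropies

$$
R(q)=D(p^\star\|q),\qquad R_{\rm rob}(q)=\mathbb E_x\max_{x'\in T(x)}\mathrm{KL}\big(p^\star(x)\,\|\,q(x')\big).
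$$

We always have $R\le R_{\rm rob}$, with equality for invariant models. A *$k$-ensemble* is a convex combination of $k$ models. All estimators know $P_{\mathsf x}$, $T$ and a standard model $p_{\rm std}$.

### 3.2 Linear logistic models

For binary labels, $p_\theta$ gives label $+1$ probability $s(\theta^\top x)$, where $s(z)=1/(1+e^{-z})$. A *linear problem* has $p^\star=p_{\theta^\star}$ and a finitely supported $P_{\mathsf x}$. As in noiseless regression, the standard data come with exact logits, $y_{\rm std}=X_{\rm std}\theta^\star$. The standard model is $p_{\rm std}=p_{\hat\theta_{\rm std}}$, where $\hat\theta_{\rm std}$ is the minimum norm interpolant of these data.

Averaging the logits of linear models gives another linear model, so that form of ensembling is covered by $k=1$.

## 4 Lower Bounds for the Cross-Entropy Loss

### 4.1 A problem in $\mathbb R^3$ where X-regularization fails

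With cross-entropy and soft pseudo-labels, X-regularization becomes

$$
\hat\theta_{\text{x-aug}}=\arg\min_\theta\big\{D(p_{\rm std}\|p_\theta):\ X_{\rm std}\theta=y_{\rm std},\ X_{\rm ext}\theta=y_{\rm ext}\big\},
$$

where the extra points $X_{\rm ext}$ also carry their true logits.

**Proposition 1.** *For every $B\ge3$ there is a linear problem in $\mathbb R^3$, with one standard point and one extra point of the same label, such that the true and standard logits lie in $[-B,B]$ on the support of $P_{\mathsf x}$ and*

$$
R(p_{\hat\theta_{\text{x-aug}}})\ \ge\ \tfrac1{20}Be^{B}\,R(p_{\rm std})>0 .
$$

The proof is in Appendix A. Where the standard model is confidently wrong, the objective charges almost nothing for becoming far more confident, while the test loss grows linearly in the logit.

### 4.2 A lower bound for every estimator

Let $M_k=\lceil 8k\log(8k)\rceil$ and $\kappa_k=2+\log(M_k+1)$, so that $\kappa_k\sim\log k$.

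**Theorem 1.** *Let $k\ge1$ and $0<\varepsilon\le1/(16k)$. There are a linear problem, with one standard point and $T(x)=\{x,x+w\}$ for a fixed vector $w$, and a finite set $\Theta$ of invariant parameters consistent with the standard data, such that the following hold.*

1. *$R(p_{\rm std})\le\varepsilon$ for every $\theta^\star\in\Theta$.*
2. *Consider any randomized estimator that knows $\Theta$, draws $n\ge0$ additional i.i.d. labeled examples, and outputs a $k$-ensemble $q$ of linear logistic models. For some $\theta^\star\in\Theta$, with probability at least $1-1/\log(8k)-n\varepsilon$,*

$$
R(q)\ \ge\ \frac{\varepsilon}{\kappa_k}\left(\log\frac1{\max\{R_{\rm rob}(q),\varepsilon\}}-11\right).\tag{1}
$$

The members of the ensemble need not be invariant or fit any data. The proof is in Appendix B.

The construction has $M_k$ rare inputs, and one unknown rare input has a negative label. The standard model hedges by giving the negative label probability about $1/M_k$ at each of them. All other inputs are almost surely positive, and they are arranged so that a linear model that is confident on them and on their perturbations can hedge at only a bounded number of rare inputs. Thus $k$ robust models leave most of the rare inputs uncovered.

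Considering whether $R_{\rm rob}(q)$ exceeds $\varepsilon\log(1/\varepsilon)$, we also obtain from (1) that

$$
R_{\rm rob}(q)\ \ge\ \frac{\varepsilon}{\kappa_k}\Big(\log\frac1\varepsilon-\log\log\frac1\varepsilon-11\Big).\tag{2}
$$

For an invariant ensemble, (2) bounds the standard error as well.

## 5 Effect of the Number of Labeled Examples

For the squared loss, unlabeled data allows the robust error to match the standard estimator's error at every sample size. For cross-entropy, a gap remains at every large sample size.

**Corollary 1.** *For every $n\ge8k$ there is a linear problem with $R(p_{\rm std})\le(2+\log(32k+1))/(8n)$ on which the following holds. Any estimator that draws $n$ labeled examples and outputs a $k$-ensemble $q$ of linear logistic models has, for some $\theta^\star$ and with probability at least $1/2$,*

$$
R_{\rm rob}(q)\ge\frac{\log(8n)-\log(1+\log(8n))-10}{8n}
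\quad\text{and}\quad
R(q)\ge\frac{1}{8n}\Big(\log\frac1{\max\{R_{\rm rob}(q),1/n\}}-11\Big).
$$

For fixed $k$, the standard estimator has error $O(1/n)$, while the robust error is $\Omega(\log n/n)$. An ensemble with $R(q)\le A/n$ must have $R_{\rm rob}(q)\ge e^{-8A-11}$ once $n>e^{8A+11}$. The problem depends on $n$, so this is a minimax statement and is compatible with the tradeoff vanishing on any fixed problem.

## 6 Mitigating the Increase with Ensembles

### 6.1 Ensemble X-regularization

Let $\mathcal K$ be any known class of invariant models that contains $p^\star$. For example, $\mathcal K$ could consist of the invariant networks of a given architecture that fit the augmented data. The model $p_{\rm std}$ is arbitrary.

Write $L(p)=D(p\|p_{\rm std})$. This quantity requires no labels, and $L(p^\star)=R(p_{\rm std})$, which we assume is finite. For $k\ge2$, choose

$$
(p_1,\dots,p_k)\in\arg\min_{\mathcal K^k}\Big\{L\Big(\frac1k\sum_ip_i\Big)+\frac{\tau_k}{k}\sum_iL(p_i)\Big\},
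\qquad \tau_k=\frac{k-1}{k\log k-k+1},\tag{3}
$$

and output $\hat q=\frac1k\sum_ip_i$. For $k=1$, output a minimizer of $L$ over $\mathcal K$. We assume that the minimum is attained, as it is when $P_{\mathsf x}$ has finite support and the predictions of $\mathcal K$ on that support form a closed set. Note that $\tau_k=O(1/\log k)$.

**Theorem 2.** *Suppose that any two models in $\mathcal K$ assign each label probabilities within a factor $e^B$ of each other, at almost every input. Then for $k\ge2$,*

$$
R_{\rm rob}(\hat q)=R(\hat q)\ \le\ (1+\tau_k)\,\frac{\max\{B,\log(k+1)\}}{\log\frac{k+1}2}\,\big(R(p_{\rm std})-L(\hat q)\big).
$$

*For $k=1$, we have $R_{\rm rob}(\hat q)\le5\max\{B,\log3\}\,R(p_{\rm std})$.*

The hypothesis holds for binary models with logits in $[-B,B]$. The bound does not depend on the dimension or on the number of labels. Proofs for this section are in Appendix C.

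### 6.2 Matching the tradeoff without bounded logits

To remove the bound on the logits, we smooth $\hat q$ with the uniform distribution. To trade robustness for accuracy, we then mix in a small amount of $p_{\rm std}$. Let $\delta_k=\log\log(8k)/\log(8k)$. All constants in $O(\cdot)$ are absolute.

**Theorem 3.** *Let $k\ge2$, and suppose that $R(p_{\rm std})\le\varepsilon\le1$ for a known $\varepsilon$.*

1. *A mixture $q_1$ of $\hat q$ and the uniform model satisfies*
$$
R_{\rm rob}(q_1)=R(q_1)\le\varepsilon_{\rm rob},\qquad\text{where }\ \varepsilon_{\rm rob}=(1+O(\delta_k))\,\varepsilon\max\Big\{1,\frac{\log(c/\varepsilon)}{\log k}\Big\}.
$$
2. *For every $\eta$ with $2\varepsilon_{\rm rob}\le\eta\le1/k$, a mixture $q_2$ of $q_1$ and $p_{\rm std}$ satisfies*
$$
R_{\rm rob}(q_2)\le\eta,\qquad R(q_2)\le\varepsilon+(1+O(\delta_k))\,\varepsilon\,\frac{\log(1/\eta)}{\log k}.
$$

In a linear problem, $q_2$ is a $(k+2)$-ensemble of linear logistic models, since the uniform model is $p_0$. Theorem 1 therefore applies to it. Part 2 matches (1) up to a constant factor once $\eta$ is below an absolute constant, and up to $1+o(1)$ when $\log(1/\eta)\gg\log k\gg1$. Part 1 matches (2) in the same way, with $\varepsilon$ in place of $\eta$.

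### 6.3 The optimal factor

Consider linear problems in which $\theta^\star$ ranges over the invariant interpolants of the standard data with logits in $[-B,B]$ on the support of $P_{\mathsf x}$. Let $C(k,B)$ be the infimum of all $C$ with the following property: on every such problem, some possibly randomized estimator outputs a $k$-ensemble $q$ of linear logistic models with

$$
\mathbb E\,R_{\rm rob}(q)\le C\,R(p_{\rm std})\quad\text{for all }\theta^\star .
$$

**Theorem 4.** *For all $k\ge1$ and $B>0$, we have $C(k,B)=\Theta\big(1+B/\log(k+1)\big)$. As $k\to\infty$, uniformly in $B$,*

$$
C(k,B)=\Big(1+O\big(1/\sqrt{\log k}\big)\Big)\max\Big\{1,\frac B{\log k}\Big\}.
$$

Thus, for fixed $C>1$ and $B\to\infty$, the smallest ensemble that guarantees a factor $C$ has $e^{(1+o(1))B/C}$ members.

## 7 Discussion

**Role of the loss.** Augmentation imposes linear constraints on the logits, whereas the Pythagorean inequality for cross-entropy needs convexity in the probabilities. For the squared loss, these two notions of convexity coincide. Ensembles restore convexity in the limit, and Theorem 4 gives the rate at which they do so.

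**Scope.** The lower bounds use worst-case distributions and apply to ensembles of linear logistic models. They do not apply to unrestricted predictors. The upper bounds use $P_{\mathsf x}$ exactly, as does the original guarantee for X-regularization, and we do not claim that (3) can be solved efficiently.

**Conclusion.** Under cross-entropy, unlabeled data does not eliminate the tradeoff between robustness and accuracy for any fixed ensemble size. The leading constant for each fixed $k$, and the amount of unlabeled data needed to approximate (3), remain open.

## References

Anonymous. When covariate-shifted data augmentation increases test error and how to fix it. Manuscript under double-blind review.

M. Bădoiu and K. Clarkson. Optimal core-sets for balls. *Computational Geometry*, 2008.

Y. Carmon, A. Raghunathan, L. Schmidt, P. Liang, and J. Duchi. Unlabeled data improves adversarial robustness. *NeurIPS*, 2019.

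M. Charikar, C. Pabbaraju, and K. Shiragur. Quantifying the gain in weak-to-strong generalization. *NeurIPS*, 2024.

I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 1975.

D. Dai, P. Rigollet, and T. Zhang. Deviation optimal learning using greedy Q-aggregation. *Annals of Statistics*, 2012.

D. Foster, S. Kale, H. Luo, M. Mohri, and K. Sridharan. Logistic regression: the importance of being improper. *COLT*, 2018.

E. Hazan, T. Koren, and K. Levy. Logistic regression: tight bounds for stochastic and online optimization. *COLT*, 2014.

J. Li and A. Barron. Mixture density estimation. *NeurIPS*, 1999.

M. Mohri, J. Schneider, and Y. Wu. Coherence mechanisms for provable self-improvement. arXiv:2511.08440, 2025.

O. Montasser, S. Hanneke, and N. Srebro. VC classes are adversarially robustly learnable, but only improperly. *COLT*, 2019.

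A. Mulgund and C. Pabbaraju. Relating misfit to gain in weak-to-strong generalization beyond the squared loss. arXiv:2501.19105, 2025.

A. Raghunathan, S. M. Xie, F. Yang, J. Duchi, and P. Liang. Understanding and mitigating the tradeoff between robustness and accuracy. *ICML*, 2020.

I. Sason and S. Verdú. $f$-divergence inequalities. *IEEE Transactions on Information Theory*, 2016.

L. Schmidt, S. Santurkar, D. Tsipras, K. Talwar, and A. Madry. Adversarially robust generalization requires more data. *NeurIPS*, 2018.

D. Tsipras, S. Santurkar, L. Engstrom, A. Turner, and A. Madry. Robustness may be at odds with accuracy. *ICLR*, 2019.

G. Xu, W. Yao, Z. Wang, and Y. Liu. Weak-to-strong generalization via Bregman bias–variance decomposition. *ICML*, 2026.

## A Proof of Proposition 1

Write $\mathrm{kl}(t,u)$ for the KL divergence between Bernoulli distributions with means $t$ and $u$. Let $A=Be^B/4\ge15$ and

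$$
\theta^\star=(2B,B,B),\qquad x_{\rm std}=e_3,\qquad x_{\rm ext}=e_3+\big(e_1-Ae_2+(A-2)e_3\big)/A .
$$

Both points have true logit $B$, and $\hat\theta_{\rm std}=Be_3$. Put mass $1/(B+1)$ on $x_1=e_1-e_3$ and mass $B/(B+1)$ on $x_2=e_2$. The true logits at these inputs are $(B,B)$, and the standard logits are $(-B,0)$. Hence

$$
0<(B+1)R(p_{\rm std})\le B+B\log2 .
$$

The feasible parameters have logits $(z_1,z_2)$ with $z_1=B-A(B-z_2)$. Along this line, $(B+1)D(p_{\rm std}\|p_\theta)$ is coercive, and its derivative in $z_2$ is

$$
A\big(s(z_1)-s(-B)\big)+B\big(s(z_2)-\tfrac12\big).
$$

For $z_2\ge\log3$, this exceeds $-Ae^{-B}+B/4=0$. The minimizer therefore has $z_2<\log 3<B/2$, so $z_1<-B(A/2-1)$. It follows that

$$
(B+1)R(p_{\hat\theta_{\text{x-aug}}})\ge\mathrm{kl}(s(B),s(z_1))\ge s(B)\,B(A/2-1)-\log2 .
$$

Since $s(B)\ge0.95$, the ratio of the two errors is at least $(0.475A-1.19)/1.7\ge A/5$. ∎

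## B Proofs of the Lower Bounds

### B.1 Construction

Fix integers $M\ge J\ge8$ and reals $b,\pi>0$. Put $\nu=e^{-b(1-4/J)}$ and assume

$$
(1+b)\nu\le\pi\le\frac1{2M}.\tag{4}
$$

Then $e^{-b}\le1/(2M)$, so $a=(\log M)/b$ lies in $(0,1)$.

Work in $\mathbb R^{M+1}$ with basis $e_0,\dots,e_M$. Let $\bar e=\frac1M\sum_{i\ge1}e_i$, $v_i=e_i-\bar e$ and $w=\bar e-e_0$. Set $T(x)=\{x,x+w\}$. Define *rare* and *common* inputs by

$$
x_i=ae_0+(1-a)\bar e+v_i\quad(1\le i\le M),\qquad
x_\sigma=e_0+\frac1J\sum_{i=1}^M\sigma_iv_i\quad(\sigma\in\{\pm1\}^M).
$$

Each rare input has mass $\pi$. With the remaining probability, which is at least $1/2$, we draw $x_\sigma$ for a uniform $\sigma$.

The standard point is $e_0$ with logit $b$. Hence $\hat\theta_{\rm std}=be_0$, which has logit $b$ on common inputs and $\log M$ on rare inputs.

For $1\le j\le M$, let $\theta^j$ have coordinates $\theta^j_0=b$, $\theta^j_j=-b$, and $\theta^j_i=b+2b/(M-1)$ otherwise. Let $\Theta=\{\theta^1,\dots,\theta^M\}$. Then $\bar e^\top\theta^j=b$, so $\theta^j$ is invariant. Also $\sum_i|v_i^\top\theta^j|=4b$. The logit of $\theta^j$ is $-b$ at $x_j$, and lies in $[b(1-4/J),\,b(1+4/J)]$ at every other input in the support. In particular, the negative label has probability at most $\nu$ away from $x_j$.

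**Lemma 1.** *For every $\theta^\star\in\Theta$, we have $R(p_{\rm std})\le\pi(2+\log(M+1))$.*

*Proof.* Let $\theta^\star=\theta^j$. The loss at $x_j$ is at most $\log(M+1)$. At another rare input, the true negative probability is at most $s(-b)\le1/(M+1)$, so the loss is at most $\mathrm{kl}(0,\frac1{M+1})\le1/M$. At a common input, the loss is at most the cross-entropy, which is at most $\log(1+e^{-b})+\nu b\le\pi$. Summing these contributions proves the claim. ∎

### B.2 A robust linear model hedges at few rare inputs

Let $f_\theta(x)=s(-\theta^\top x)$ be the probability of the negative label, and let

$$
\beta(\theta)=\mathbb E_\sigma\big[f_\theta(x_\sigma)+f_\theta(x_\sigma+w)\big].
$$

**Lemma 2.** *For every $\theta\in\mathbb R^{M+1}$, all but at most $J-1$ indices $i$ satisfy $f_\theta(x_i)\le2^{J+1}\beta(\theta)$.*

*Proof.* Put $u_i=v_i^\top\theta$ and $m=\min\{e_0^\top\theta,\bar e^\top\theta\}$. The smaller of the logits at $x_\sigma$ and $x_\sigma+w$ is $m+\sigma^\top u/J$. The logit at $x_i$ is at least $m+u_i$.

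Let $S$ index the $J$ smallest entries of $u$, and let $t=\max\{0,-\max_{i\in S}u_i\}$. Then $|u_i|\ge t$ on $S$, and $u_i\ge-t$ for all but at most $J-1$ indices.

With probability at least $2^{-J}$, we have $\sigma_iu_i=-|u_i|$ for all $i\in S$. Independently, $\sum_{i\notin S}\sigma_iu_i\le0$ with probability at least $1/2$. When both events occur, $\sigma^\top u/J\le-t$. Therefore

$$
\beta(\theta)\ge2^{-J-1}s(t-m)\ge2^{-J-1}f_\theta(x_i)\quad\text{whenever }u_i\ge-t.\qquad∎
$$

### B.3 The main inequality

**Lemma 3.** *Consider any randomized estimator that draws $n$ labeled examples and outputs a $k$-ensemble $q$ of linear logistic models. For some $\theta^\star\in\Theta$, with probability at least $1-Jk/M-2n\pi$,*

$$
R(q)\ge\pi\Big(\log\frac1{R_{\rm rob}(q)+\nu}-J-2\Big).\tag{5}
$$

*On the same event, with $\Lambda=\log(1/\pi)$,*

$$
R_{\rm rob}(q)\ge\pi\big(\Lambda-\log(1+\Lambda)-J-2\big).\tag{6}
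$$

*Proof.* Write $q=\sum_h\lambda_hp_{\theta_h}$, $Q=\sum_h\lambda_hf_{\theta_h}$ and $\beta=\sum_h\lambda_h\beta(\theta_h)$. By Lemma 2, there is a set $E$ of at most $Jk$ indices, determined by the output, such that $Q(x_i)\le2^{J+1}\beta$ for $i\notin E$.

*The true index is usually outside $E$.* Draw $j$ uniformly and set $\theta^\star=\theta^j$. Each sampled label is negative with probability at most $\pi+\nu\le2\pi$. Run the estimator on the sampled inputs with every label set to $+1$. The resulting set $E$ is independent of $j$, and this run agrees with the actual run except with probability $2n\pi$. Hence $j\notin E$ with probability at least $1-Jk/M-2n\pi$. The same bound holds for some fixed $j$. Assume from now on that $j\notin E$.

*Robustness makes $\beta$ small.* For $t,u\in[0,1]$,

$$
\mathrm{kl}(t,u)\ge t\log(t/u)-t+u\ge u/2-t,
$$

where the second step uses $t\log(2t/u)\ge t-u/2$. Apply this on the common inputs, and bound the maximum over $T(x_\sigma)$ below by the average. This gives $R_{\rm rob}(q)\ge\frac12(\beta/4-\nu)$. Thus

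$$
Q(x_j)\le2^{J+4}\big(R_{\rm rob}(q)+\nu\big)=:e^{-Z},\qquad Z\le\log(1/\nu)\le b .
$$

*The loss at $x_j$ is large.* The true negative probability at $x_j$ is $s(b)$, so

$$
R(q)/\pi\ge s(b)Z-\log2\ge Z-be^{-b}-\log2\ge Z-1/e-\log2 .
$$

Since $(J+5)\log2+1/e\le J+2$ for $J\ge8$, this proves (5).

Finally, (6) is immediate if $R_{\rm rob}(q)>\pi\Lambda$. Otherwise $R_{\rm rob}(q)+\nu\le\pi(1+\Lambda)$, and (6) follows from (5) and $R_{\rm rob}\ge R$. ∎

**Proof of Theorem 1.** Take $J=8$, $M=M_k$ and $\pi=\varepsilon/\kappa_k$. Since $2M_k/\kappa_k\le16k$, we have $\pi\le1/(2M)$. Choose $b$ large enough that (4) holds. Lemma 1 gives part 1. For part 2, apply (5) together with $R_{\rm rob}(q)+\nu\le2\max\{R_{\rm rob}(q),\varepsilon\}$, $Jk/M\le1/\log(8k)$ and $2\pi\le\varepsilon$. ∎

**Proof of Corollary 1.** Take $J=8$, $M=32k$, $\pi=1/(8n)$, and $b$ large enough for (4). Apply Lemmas 1 and 3, using $\nu\le1/n$. ∎

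## C Proofs for Ensemble X-regularization

Write $\int$ for the expectation over $x$ of the sum over labels. Let $\phi(r)=r\log r-r+1$, so that $D(p\|q)=\int q\,\phi(p/q)$. Expanding the logarithms shows that, for any mixture $\bar p=\sum_i\lambda_ip_i$ and any model $p'$,

$$
\sum_i\lambda_iD(p_i\|p')=D(\bar p\|p')+\sum_i\lambda_iD(p_i\|\bar p).\tag{7}
$$

For $k\ge2$, put $m=(p+(k-1)q)/k$ and define the skewed Jensen–Shannon divergence

$$
G_k(p,q)=D(p\|m)+(k-1)D(q\|m)=\int q\,g(p/q),\qquad g(r)=r\log r-(r+k-1)\log\frac{r+k-1}k .
$$

The function $g$ is convex with $g(1)=g'(1)=0$, so $G_k$ is convex in $q$. From $m\ge p/k$ and $m\ge(k-1)q/k$, we get $G_k\le1+\log k$. Applying (7) with $p'=q$ gives $G_k(p,q)\le D(p\|q)$.

### C.1 Two lemmas and the proof of Theorem 2

**Lemma 4.** *For $k\ge2$, the solution of (3) satisfies $G_k(p,\hat q)\le(1+\tau_k)(L(p)-L(\hat q))$ for every $p\in\mathcal K$ with $L(p)<\infty$.*

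*Proof.* Write $q=\hat q$ and $\tau=\tau_k$. The optimal value of (3) is finite, so each $L(p_i)$ is finite. Replacing $p_i$ by $p$ produces the ensemble $q_i=q+(p-p_i)/k$, and optimality gives

$$
L(q_i)-L(q)+\frac\tau k\big(L(p)-L(p_i)\big)\ge0 .\tag{8}
$$

The $q_i$ average to $m=(p+(k-1)q)/k$. Let $V=\frac1k\sum_iD(p_i\|q)$ and $W=\sum_iD(q_i\|m)$. By (7),

$$
\frac1k\sum_iL(p_i)=L(q)+V,\qquad\sum_iL(q_i)=kL(m)+W,\qquad kL(m)=L(p)+(k-1)L(q)-G_k(p,q).
$$

Summing (8) over $i$ therefore yields

$$
G_k(p,q)\le(1+\tau)\big(L(p)-L(q)\big)+W-\tau V .
$$

It remains to show that $W\le\tau V$. Where $q=0$, every $p_i$ vanishes and there is no contribution. Elsewhere, put $r_i=p_i/q\in[0,k]$. We have $q_i-m=(q-p_i)/k$ and $m\ge(k-1)q/k$. Bounding KL by the $\chi^2$ divergence gives

$$
W\le\sum_i\int\frac{(q-p_i)^2}{k^2m}\le\frac1k\sum_i\int q\,\frac{(r_i-1)^2}{k-1}.
$$

The ratio $\phi(r)/(r-1)^2=\int_0^1\frac{1-t}{1+t(r-1)}\,dt$ decreases in $r$. Hence $(r_i-1)^2/(k-1)\le(k-1)\phi(r_i)/\phi(k)=\tau\phi(r_i)$, which gives $W\le\tau V$. ∎

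**Lemma 5.** *For $k\ge2$ and $\rho\ge1$, let $\Psi_k(\rho)=\log\max\{\rho,k+1\}\big/\log\frac{k+1}2$. Then $\phi\le\Psi_k(\rho)\,g$ on $[0,\rho]$. In particular, $p\le\rho q$ implies $D(p\|q)\le\Psi_k(\rho)\,G_k(p,q)$.*

*Proof.* Let $\rho'=\max\{\rho,k+1\}$, $\Psi=\Psi_k(\rho)$ and $F=\Psi g-\phi$. Then $F(1)=F'(1)=0$. Since $g'(\rho')\ge g'(k+1)=\log\frac{k+1}2$ and $\phi'(\rho')=\log\rho'$, we have $F'(\rho')\ge0$. Also,

$$
rF''(r)=\frac{\Psi\,(k-1)}{r+k-1}-1
$$

is strictly decreasing in $r$. It must be positive at $r=1$, since otherwise $F'(\rho')<0$. Thus $F$ is convex on $[0,1]$, and so it is nonnegative there. On $[1,\rho']$, the derivative $F'$ first increases and then possibly decreases, and it is nonnegative at both ends. Hence $F\ge0$ on this interval too. ∎

**Proof of Theorem 2.** The model $\hat q$ is invariant, and $p^\star\le e^B\hat q$. For $k\ge2$, apply Lemmas 4 and 5 with $p=p^\star$. For $k=1$, identity (7) gives $G_2(p^\star,\hat q)\le L(p^\star)+L(\hat q)\le2L(p^\star)$. Now apply Lemma 5 with $k=2$ and use $2/\log(3/2)<5$. ∎

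### C.2 Proof of Theorem 3

*Part 1.* Let $\alpha=\varepsilon/(1+\log k)^2$ and $q_1=(1-\alpha)\hat q+\alpha\cdot\mathrm{uniform}$. This model is invariant. Lemma 4, convexity and the bound $G_k\le1+\log k$ give

$$
G_k(p^\star,q_1)\le\varepsilon':=\Big(1+\tau_k+\frac1{1+\log k}\Big)\varepsilon .
$$

Since $p^\star\le(c/\alpha)q_1$, Lemma 5 gives $R(q_1)\le\varepsilon_{\rm rob}:=\Psi_k(c/\alpha)\,\varepsilon'$. This has the stated size because $\log(c/\alpha)=\log(c/\varepsilon)+2\log(1+\log k)$.

*Part 2.* Let $\gamma=\eta/4$ and $q_2=(1-\gamma)q_1+\gamma p_{\rm std}$. At every input, perturbed or not, $q_2\ge(1-\gamma)q_1$. Hence

$$
R_{\rm rob}(q_2)\le\varepsilon_{\rm rob}+\log\frac1{1-\gamma}\le\frac\eta2+2\gamma=\eta .
$$

By convexity and $G_k\le D$, we also have $G_k(p^\star,q_2)\le(1-\gamma)\varepsilon'+\gamma\varepsilon\le\varepsilon'$.

We bound the standard error pointwise. Write $d(u,v)=v\,\phi(u/v)\ge0$, $r=p^\star/q_2$ and $\Psi=\Psi_k(k)$. Where $r\le k$, Lemma 5 gives $d(p^\star,q_2)\le\Psi\,q_2g(r)$.

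Where $r>k$, we have $\gamma p_{\rm std}\le q_2<p^\star$. Since $d(u,\cdot)$ decreases on $(0,u]$,

$$
d(p^\star,q_2)\le d(p^\star,\gamma p_{\rm std})\le d(p^\star,p_{\rm std})+p^\star\log(1/\gamma).
$$

The ratio $g(r)/r$ increases on $[1,\infty)$, because $g$ is convex with $g(1)=g'(1)=0$. Thus $g(r)/r\ge g(k)/k\ge\phi(k)/(k\Psi)$, which means that $p^\star\le k\Psi\,q_2g(r)/\phi(k)$.

Since $\gamma\le1/k$, we have $k\log(1/\gamma)\ge\phi(k)$. Integrating over both regions therefore gives

$$
R(q_2)\le\varepsilon+\Psi\,\frac{k\log(4/\eta)}{\phi(k)}\,\varepsilon' .
$$

Each of $\Psi$, $\ k\log k/\phi(k)$, $\ \varepsilon'/\varepsilon$ and $\log(4/\eta)/\log(1/\eta)$ equals $1+O(1/\log k)$. This proves the claim. ∎

### C.3 Proof of Theorem 4

*Upper bound.* Let $\mathcal K$ consist of the admissible true models. Their logit vectors on the support form a compact set, so the minimum in (3) is attained. Theorem 2 gives both upper bounds.

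*The bound $C(k,B)\ge1$.* Take the standard point $e_0$ with logit 0, trivial perturbations, $P_{\mathsf x}$ concentrated at $e_1$, and $\theta^\star=\pm Be_1$. The standard model is the average of these two true models and has the same positive error under both. By (7), no predictor has a smaller average error.

*The bound $B/\log k$.* Let $k$ be large. By the previous step, we may assume $B\ge\log k$. In Appendix B.1, take

$$
J=\lceil\sqrt{\log k}\rceil,\qquad M=J^2k,\qquad b=\frac B{1+4/J},\qquad\pi=(1+b)\nu .
$$

All true logits then lie in $[-B,B]$. Both $\log(1+B)\le\sqrt B$ and $J$ are $O(B/J)$, so $\Lambda=\log(1/\pi)=(1-O(1/J))B$. Also, $\log M=(1+O(1/J))\log k$.

If $\pi>1/(2M)$, then $B/\log k\le1+O(1/J)$, and the bound $C(k,B)\ge1$ suffices. Otherwise (4) holds. Lemma 1 and (6), with $n=0$, then give

$$
C(k,B)\ge\Big(1-\frac1J\Big)\frac{\Lambda-\log(1+\Lambda)-J-2}{2+\log(M+1)}=\big(1-O(1/J)\big)\frac B{\log k}.
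$$

This proves the asymptotic formula. Since $C(k,B)$ is nonincreasing in $k$, it also gives $C(k,B)=\Omega(1+B)$ for all $k$ below any fixed constant, which completes the first claim. ∎

### C.4 The penalty in (3) is needed

Fix $k\ge2$ and $B\ge2$. We show that minimizing $L$ alone over $k$-ensembles with arbitrary weights, as in Mulgund & Pabbaraju (2025), can lose a factor $\Omega(B)$.

Take inputs $1,\dots,k$, each of mass $(1-3t)/k$, an input $a$ of mass $t$, and an input $a'$ of mass $2t$. We describe models by their probability of label $+1$. Let $p_{\rm std}\equiv1/2$ and $\mathcal K=\{p^\star,p_1,\dots,p_k\}$, where:

- $p^\star$ equals $s(-B)$ at $a'$ and $1/2$ elsewhere;
- $p_i$ equals $\frac12+\frac14(\mathbf 1\{x=i\}-\frac1k)$ at $x\in\{1,\dots,k\}$, equals $s(-B)$ at $a$, and equals $1/2$ at $a'$.

All logits lie in $[-B,B]$. With $\zeta=\mathrm{kl}(s(-B),\frac12)\le\log2$, the uniform mixture of the $p_i$ has $L=t\zeta$, and $R(p_{\rm std})=2t\zeta$.

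Suppose that a $k$-ensemble gives $p^\star$ weight $1-\lambda>0$. It then omits some $p_i$, so it predicts $\frac12-\frac\lambda{4k}$ at input $i$. By continuity, there is a $\lambda_0>0$, independent of $t$, such that for $\lambda\le\lambda_0$ the input $a'$ alone contributes more than $t\zeta$ to $L$. For $\lambda>\lambda_0$, the input $i$ contributes more than $t\zeta$ once $t$ is small enough.

Every minimizer of $L$ therefore omits $p^\star$ and predicts $s(-B)$ at $a$. Its error is at least $t\,\mathrm{kl}(\frac12,s(-B))=t\log\cosh(B/2)$, which is $\Omega(B)\cdot R(p_{\rm std})$ for every $k$. ∎
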